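\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{myThm}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myRemark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Brk}{Break}

\title{\textbf{How Much Data Can a Model Pool Replace?\\ Near-Tight Memory Bounds for Linear Classification under Concept Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
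A learner on a data stream can keep past data, or it can keep models trained on them. We determine what the second option is worth for linear classification. Suppose that the best linear classifier on $\{-1,1\}^d$ has error at most $\nu$. We prove that reaching excess error $\eps\ll\nu$ takes $\widetilde\Theta(d^2\nu^2/\eps^2)$ bits of memory, where factors logarithmic in the stream length are hidden. The lower bound holds for every learner, even without drift, on streams of length up to $e^{c\sqrt d}$. For constant $\nu$ it is the size of a raw training sample. Hence no model pool or other summary improves by more than logarithmic factors on a sliding window of the same size. For small $\nu$, previous models do help, and the optimal rate is attained by using them to decide which examples to keep. As a consequence, we obtain the minimax excess error as a joint function of dimension, stream length, noise level, drift rate and memory.
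\end{abstract}

\section{Introduction}

When data arrive as a stream whose distribution changes, a learner must decide what to remember. Sliding window approaches remember recent examples. Model reuse approaches discard the examples and remember what was learned from them. A representative of the second kind is \textsc{Condor}, due to Zhao, Cai and Zhou~\citep{zhao}. It cuts the stream into epochs, keeps a bounded pool of linear models, and trains each new model on the current epoch with a bias towards a weighted combination of the pool.

The attraction of a pool is that a small model may stand in for a large amount of data. For convex losses this is correct, since stochastic gradient descent keeps one running model and its average and improves indefinitely. However, these methods are evaluated by classification error, on data that no linear model fits exactly. The analysis of~\citep{zhao} measures the new model against the previous ones, and does not say how good the pool can become. Can a bounded pool accumulate the statistical power of the data that it has seen?

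In this paper, we answer this question up to logarithmic factors. Consider $T$ examples in dimension $d$, drift at most $\Delta$ per round, best linear error at most $\nu$, and $M$ bits of memory. For $T\le e^{c\sqrt d}$ and $M\ge Cd^2\ln^2T$, the minimax excess error is
\begin{equation}\label{eq:intro}
\widetilde\Theta\left(\min\{1,\eps_0\}+\frac{\nu d}{\sqrt M}\right),\qquad
\eps_0:=\sqrt{\frac{\nu d}{T}}+\frac dT+(\nu d\Delta)^{1/3}+\sqrt{d\Delta}.
\end{equation}
The first term is the rate with unlimited memory. Our contribution is the second term.

The main result is the lower bound. When $\nu$ is constant, $d/\sqrt M$ is the error of empirical risk minimization (ERM) on the roughly $M/d$ examples that fit in memory. Thus \emph{a bit spent on models is worth no more than a bit spent on raw data}. This holds under the uniform input distribution, with unlimited computation and arbitrary predictors. It rests on no hardness assumption. The upper bound is attained by an approach we call \textsc{Sieve}, in which previous models select the examples to be stored. It needs about a $\nu$ fraction of the memory of a sliding window.

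Section~\ref{sec:related} reviews related work. Section~\ref{sec:approach} gives the setting and the approach. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textsc{Concept Drift} with bounded change per round is well understood when memory is free. The rates $\sqrt{d\Delta}$ in the realizable case and $(d\Delta)^{1/3}$ in the agnostic case go back to~\citep{helmbold,barve}, and are attained by ERM on a window. Mohri and Mu\~noz Medina~\citep{mohri} extend the analysis to discrepancy. Gafni et al.~\citep{gafni} study data reuse when parameters recur.

\textsc{Model Reuse} by biased regularization is analyzed in~\citep{kuzborskij} and applied to drift in~\citep{zhao}. These works bound the generalization gap on one sample in terms of the risk of the previous models. We instead bound the excess risk that any method can reach by passing models along an entire stream.

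\textsc{Memory Lower Bounds} for learning were developed by Raz~\citep{raz16,raz17} and extended through extractors by Garg, Raz and Tal~\citep{grt}. For linear prediction, bounds of order $d^2$ are known for worst-case streams~\citep{dagan} and for regression with little or no noise~\citep{sharan,openai}. Brown et al.~\citep{brown} prove bounds for natural classification problems that weaken as the stream grows. None of these bounds for linear prediction has the factor $1/\eps^2$ needed to match the size of an agnostic sample.

The closest work is that of Garg, Kothari, Liu and Raz~\citep{gklr}. They prove that learning parities from labels of bias $\eps$ needs $\Omega(d^2/\eps)$ bits or exponentially many examples, and conjecture that $d^2/\eps^2$ is the truth. A recent preprint~\citep{noisy} studies sample--memory tradeoffs for polynomials with noisy labels. Parity bounds transfer poorly to linear classifiers, because majority has correlation only of order $d^{-1/2}$ with parity. Through this reduction, even a $d^2/\eps^2$ parity bound gives only $d/\eps^2$, and only for $\eps\lesssim d^{-1/2}$.

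We borrow several ideas. Truncating the posterior and testing it against a fresh example come from~\citep{raz17,grt}. Periodic labels were used for the \emph{computational} hardness of halfspaces in~\citep{dkr,tiegel}. Explaining a short state by a few fixed inputs is reminiscent of presampling~\citep{unruh}. The new step is a randomized backward exploration of the stream (Lemma~\ref{lem:main}). Our algorithm draws on boosting by filtering~\citep{freund}, on iterative reweighting~\citep{clarkson}, and on isolating a small noisy region, as Hanneke~\citep{hanneke} does in active learning. The quantity $d\nu^2/\eps^2$ appears there as a number of labels~\citep{beygelzimer,hanneke}. Here all labels are free, and it appears as a number of stored examples.

\section{Proposed Approach}\label{sec:approach}

In this section, we first fix the setting and then describe the two modules of \textsc{Sieve}. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

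\subsection{Setting}

Let $\cZ=\{-1,1\}^d\times\{-1,1\}$ with $d\ge2$, and let $\cH$ consist of the classifiers $x\mapsto\sgn(\ip wx+w_0)$. Its VC dimension is $d+1$. By Sauer's lemma, a member of $\cH$ can therefore be stored in $O(d^2)$ bits. For any classifier $h$, write $\Err(h)=\{(x,y):h(x)\ne y\}$.

The examples $z_t=(x_t,y_t)\sim\D_t$, $t=1,\ldots,T$, are independent, and $T\ge100$. The risk is $R(h)=\D_{T+1}(\Err(h))$, and the excess risk is $R(h)-\min_{h'\in\cH}R(h')$. For $\nu\in[0,1/2]$ and $\Delta\ge0$, we call $\D_1,\ldots,\D_{T+1}$ a \emph{$(\nu,\Delta)$-stream} if consecutive distributions are within total variation distance $\Delta$ and $\min_{h\in\cH}\D_t(\Err(h))\le\nu$ for all $t$.

\begin{myDef}[Bounded Memory]
An \emph{$M$-bit learner} has states $V_0,\ldots,V_T\in\{0,1\}^M$. The state $V_t$ is an arbitrary function of $t$, $V_{t-1}$ and $z_t$. The output $\hat h$ is an arbitrary classifier determined by $V_T$. The initial state and all these functions may depend on a random seed independent of the data.

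An \emph{$(m,B)$-learner} cuts the stream, possibly adaptively, into epochs of at most $m$ examples. It has free access to the examples of the current epoch, but passes only $B$ bits from one epoch to the next.
\end{myDef}

An $M$-bit learner is a $(1,M)$-learner. A finite-precision implementation of \textsc{Condor} is an $(m,B)$-learner, where $B$ counts the pool, its weights and the state of the drift detector.

\subsection{Data Selection by Model Reuse}

The module $\mathtt{DataSelect}(\pi,N)$ reads an epoch of $N$ examples and stores each example $z$ independently with probability $\pi(z)$. The rule $\pi$ is computed from the pool. For $A\subseteq\cZ$, let $\hat\mu(A)$ be the number of stored examples in $A$, divided by $N$. The stored examples are erased before the next epoch.

\subsection{Model Update on Selected Data}

Each new model is fitted to the examples stored in one epoch. Given a target accuracy $\eps$, set
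\[
r=\nu+\eps,\qquad L=\lceil\log_2T\rceil,\qquad N_1=\lceil d\ln T/\eps\rceil,\qquad N_2=\lceil dr\ln T/\eps^2\rceil .
\]
There are three stages. The first builds a vote $g$ of risk $O(r)$. The second finds a region $U$ of mass $O(Lr)$ outside which no linear classifier improves noticeably on $g$. It compares the examples that a candidate $h$ repairs with those that it spoils,
\[
\Fix(h)=\Err(g)\setminus\Err(h),\qquad \Brk(h)=\Err(h)\setminus\Err(g).
\]
The third stores examples from $U$ only. Algorithm~\ref{alg} gives the procedure. Its constant $C_0$ is fixed in~\eqref{eq:coarse}.

\begin{algorithm}[t]
\caption{\textsc{Sieve}}\label{alg}
\begin{algorithmic}[1]
\STATE Start with empty pools $\mathcal P_1$ and $\mathcal P_2$.
\FOR{$4L$ epochs}
\STATE Let $k(z)$ count the models in $\mathcal P_1$ that misclassify $z$, and set $\pi(z)=\min\{1,2^{k(z)-L}\}$.
\STATE Run $\mathtt{DataSelect}(\pi,N_1)$. Append to $\mathcal P_1$ a minimizer of $\hat\mu(\Err(h))$ over $\cH$.
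\ENDFOR
\STATE Let $g$ be the majority vote of $\mathcal P_1$, with ties resolved as $+1$.
\REPEAT
\STATE Let $k(x)$ count the models in $\mathcal P_2$ that disagree with $g$ at $x$, and set $U=\{x:k(x)\ge L\}$.
\STATE For $x\in U$ set $\pi(x,y)=0$. For $x\notin U$ set $\pi(x,y)=1$ if $g(x)\ne y$, and $\pi(x,y)=2^{k(x)-L-3}$ if $g(x)=y$.
\STATE Run $\mathtt{DataSelect}(\pi,N_1)$. Maximize $\hat\mu(\Fix(h))-4\hat\mu(\Brk(h))$ over $\cH$.
\STATE If the maximum is at least $5C_0\eps$, append a maximizer to $\mathcal P_2$.
\UNTIL{no model is appended}
\STATE Run $\mathtt{DataSelect}(\one_{x\in U},N_2)$, and let $h$ minimize $\hat\mu(\Err(h))$ over $\cH$.
\STATE Output the classifier equal to $h$ on $U$ and to $g$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{myRemark}
\textsc{Sieve} calls weighted ERM for the $0$-$1$ loss. We make no claim about its running time. Its purpose is to show which rate is attainable.
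\end{myRemark}

\section{Theoretical Analysis}\label{sec:theory}

The analysis has two parts.
\begin{enumerate}
\item[(1)] Local analysis: the concept stays fixed, and we bound what any learner can accumulate.
\item[(2)] Global analysis: the concept drifts, and we determine the minimax excess risk.
\end{enumerate}

\subsection{Local Analysis}

Let $n$ be odd with $n\ge10^4\ln^2T$, and define $\alpha\in(0,\pi/4)$ by $\sin^2\alpha=8\ln T/n$. For $\theta\in\{-1,1\}^n$ and an amplitude $a\in(0,1)$, let $P_\theta$ be the distribution with $x$ uniform on $\{-1,1\}^n$ and
\[
\E[y\mid x]=a\sin(\alpha\ip\theta x).
\]
Let $P_0$ be the uniform distribution on examples, under which the labels are fair coins.

\begin{myThm}[Memory Lower Bound]\label{thm:core}
There is an absolute constant $c_0>0$ such that the following holds whenever
\[
0<a\le c_0\min\Big\{1,\frac{n}{\sqrt{M\ln T}}\Big\}.
\]
Draw $\theta$ uniformly, and run any $M$-bit learner on $T$ independent examples from $P_\theta$. Then:
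\begin{enumerate}
\item[(i)] the classifier $\sgn\ip\theta x$ has risk at most $\frac12-\frac{a}{10\sqrt{\ln T}}$;
\item[(ii)] the learner has expected risk at least $\frac12-\frac a{T^2}$;
\item[(iii)] the law of $V_T$, averaged over $\theta$, is within total variation distance $1/T$ of its law under $P_0$.
\end{enumerate}
\end{myThm}

The proof is in Appendix~\ref{app:core}. In particular, excess risk $\eps\le c/\sqrt{\ln T}$ requires
\[
M\ge\frac{c\,n^2}{\eps^2\ln^2T}.
\]
Storing $O(n/\eps^2)$ examples and running ERM uses $O(n^2/\eps^2)$ bits.

\begin{myRemark}
The idea is to explain the final state by a short list of examples. We read the stream backwards, and call an example a \emph{hit} if it correlates with our current test function. Hits are so unlikely that $M$ bits can account for only $O(M/n)$ of them. However, putting a hit on the list changes the test function and can create further hits. We stop this cascade by viewing each example as informative only with a small constant probability, so that only this fraction of the hits must be listed. The list then has length $j=O(M/n)$. Its evidence for a typical $\theta$ is of order $a\sqrt j$, rather than $aj$, which produces the exponent $2$ in $1/\eps^2$.
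\end{myRemark}

\begin{myRemark}
Part (iii) also limits drift detectors. Suppose that the stream changes from $P_0$ to $P_\theta$ at some round. Generate the earlier examples from the seed, and reserve one of the $M$ bits for the alarm. On average over $\theta$, the change then alters the probability of an alarm by at most $1/T$. Yet the deployed model was optimal before the change, and has expected excess risk $\Omega(a/\sqrt{\ln T})$ after it.
\end{myRemark}

Next, we apply the theorem to learners that pass a pool between epochs.

\begin{myThm}[The Value of a Pool]\label{thm:pool}
Let $T\le e^{c\sqrt d}$ and $\nu\in[0,1/2]$. For every $(m,B)$-learner, there is a $(\nu,0)$-stream on which its expected excess risk is at least
\[
\frac{c\,\nu}{\ln T}\sqrt{\frac{d}{d+\nu m+B/d}} .
\]
\end{myThm}

\begin{proof}
Let $n\in\{d-1,d-2\}$ be odd. Define $\D_\theta$ as follows. With probability $2\nu$, draw $(x',y)\sim P_\theta$ and pad $x'$ with ones; call such a round \emph{hard}. Otherwise, output the point $(-1,\ldots,-1)$ with label $+1$. The linear classifier $\sgn(\ip\theta{x'}+d(1-x_d))$ is correct on this point. By Theorem~\ref{thm:core}(i), its risk is at most $2\nu\big(\frac12-\frac a{10\sqrt{\ln T}}\big)\le\nu$.

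We simulate the learner on a stream from $P_\theta$, letting the seed decide which rounds are hard. By the Chernoff bound, except with probability $T2^{-d}\le1/T$, every interval of at most $m$ rounds contains at most $12\nu m+d$ hard rounds. For such a seed, the simulation need only store the $B$ bits, the starting time of the current epoch, and the hard examples of that epoch. It is thus an $M$-bit learner with $M=\lceil C(B+\nu md+d^2)\rceil$.

Take the largest $a$ allowed by Theorem~\ref{thm:core} for this $M$. For the seeds just described, the expected risk under $P_\theta$ is at least $1/2-a/T^2$. For the other seeds it is at least $1/2-a/2$, as it is for every classifier. Averaged over $\theta$, the excess risk under $\D_\theta$ is therefore at least
\[
2\nu a\Big(\frac1{10\sqrt{\ln T}}-\frac1T\Big)\ge\frac{\nu a}{10\sqrt{\ln T}} .
\]
Some $\theta$ attains this average, and substituting $a$ gives the claim.
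\end{proof}

\begin{myRemark}
A pool of $K$ linear models with $O(\log T)$ bits per weight has $B/d=O(K\log T)$. For constant $\nu$ and $m\ge d$, the bound is then $\widetilde\Omega(\sqrt{d/(m+K)})$. Up to logarithmic factors, each model is worth at most one additional example in the current epoch, however many epochs went into training it. This does not conflict with~\citep{zhao,kuzborskij}, whose generalization bounds compare a model's risk with its own empirical risk.
\end{myRemark}

\subsection{Global Analysis}

We now allow drift, and read $\eps/\Delta$ as infinite when $\Delta=0$.

\begin{myThm}[Guarantee of \textsc{Sieve}]\label{thm:upper}
Let $1/T\le\eps\le1$, $r=\nu+\eps$ and $T_0=\lceil Cdr\ln^2T/\eps^2\rceil$. Suppose that $T_0\le\min\{T,\eps/\Delta\}$. Run \textsc{Sieve} on the last $T_0$ examples with a budget of
\[
C\,d^2(r/\eps)^2\ln^2T
\]
bits, returning a constant classifier if it runs out of examples or memory. On every $(\nu,\Delta)$-stream, its expected excess risk is at most $C\eps$.
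\end{myThm}

The proof is in Appendix~\ref{app:upper}. Combining the two directions gives~\eqref{eq:intro}.

\begin{myThm}[Minimax Excess Risk]\label{thm:minimax}
Let $T\le e^{c\sqrt d}$ and $M\ge Cd^2\ln^2T$. Let $\mathcal E$ be the infimum over $M$-bit learners of the worst expected excess risk over $(\nu,\Delta)$-streams. With $\eps_0$ as in~\eqref{eq:intro},
\[
c\Big(\min\{1,\eps_0\}+\frac{\nu d}{\sqrt M\,\ln T}\Big)\;\le\;\mathcal E\;\le\;C\Big(\min\{1,\eps_0\}\ln^2T+\frac{\nu d\ln T}{\sqrt M}\Big).
\]
\end{myThm}

\begin{proof}
For the upper bound, take $\eps=C(\eps_0\ln^2T+\nu d\ln T/\sqrt M)$ with $C$ large. If $\eps>1$, there is nothing to prove. Otherwise, the first two terms of $\eps_0$ ensure $T_0\le T$, and the last two ensure $T_0\le\eps/\Delta$. Since $(r/\eps)^2\le2+2\nu^2/\eps^2$, the budget in Theorem~\ref{thm:upper} is at most $M$.

The memory term of the lower bound is Theorem~\ref{thm:pool} with $m=1$ and $B=M$. The other term follows from a standard testing argument, as in~\citep{barve}. Put $\eps=\min\{1,\eps_0\}/64$ and $\delta_t=\max\{0,\eps-(T+1-t)\Delta\}$. Let $u_0,\ldots,u_d$ be points shattered by $\cH$. For $\sigma\in\{-1,1\}^d$ and $i=1,\ldots,d$, set
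\[
\D_t(u_i,\sigma_i)=\frac\nu{2d}+\frac{\delta_t}d,\qquad \D_t(u_i,-\sigma_i)=\frac\nu{2d},
\]
and put the remaining mass on $(u_0,1)$. This is a $(\nu,\Delta)$-stream.

Flipping $\sigma_i$ affects at most $\min\{T,\eps/\Delta\}$ observed rounds. In each, one minus the Hellinger affinity is at most
\[
\Big(\sqrt{\tfrac\nu{2d}+\tfrac\eps d}-\sqrt{\tfrac\nu{2d}}\Big)^2\le\frac{2\eps^2}{d(\nu+\eps)} .
\]
Now $16\eps$ is at most the largest of the four terms of $\eps_0$. In each of the four cases, this gives $\eps^2\min\{T,\eps/\Delta\}\le d(\nu+\eps)/16$. The two streams therefore have affinity at least $7/8$, and total variation distance at most $1/2$. For uniform $\sigma$, any learner mislabels each $u_i$ with probability at least $1/4$, at a cost of $\eps/d$. Its expected excess risk is at least $\eps/4$.
\end{proof}

\begin{myRemark}
A sliding window of $M$ bits holds at most $M/d$ examples. By the testing argument above, its worst-case excess risk is $\Omega(\sqrt\nu\,d/\sqrt M+d^2/M)$. Model reuse therefore improves the leading memory term from $\sqrt\nu\,d/\sqrt M$ to $\nu d/\sqrt M$, and no method improves it further, up to logarithmic factors. Some upper limit on $T$ is necessary, because on a long enough stationary stream one can test the members of $\cH$ one at a time.
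\end{myRemark}

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithmic factors, the memory needed for agnostic linear classification on a stream, with or without drift. In the worst case, a model pool cannot summarize data more compactly than the data themselves. It can identify the examples worth keeping, and this use of previous models is already optimal.

It remains open to close the logarithmic gaps and to treat streams longer than $e^{c\sqrt d}$. Our hard distributions have a nonlinear Bayes classifier. It would be interesting to know which noise conditions allow a small pool to keep improving.

\appendix

\section{Prerequisite Knowledge and Technical Lemmas}

For $f:\{-1,1\}^n\to\mathbb C$, write $f(x)=\sum_S\hat f(S)x_S$, where $x_S=\prod_{l\in S}x_l$. Norms are taken under the uniform distribution. Expanding $e^{\im\alpha\theta_lx_l}=\cos\alpha+\im\theta_lx_l\sin\alpha$ gives, for uniform $\theta$,
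\begin{equation}\label{eq:fourier}
\E_\theta\big[f(\theta)e^{\im\alpha\ip\theta x}\big]=\cos^n\!\alpha\sum_S(\im\tan\alpha)^{|S|}\hat f(S)\,x_S .
\end{equation}

\begin{myLemma}[Beckner's two-point inequality in product form~\citep{beckner}]\label{lem:beckner}
Let $1<q\le2$ and $1/q+1/q'=1$. For every $f:\{-1,1\}^n\to\mathbb C$,
\[
\Big\|\sum_S\big(\im\sqrt{q-1}\big)^{|S|}\hat f(S)\,x_S\Big\|_{q'}\le\|f\|_q .
\]
\end{myLemma}

\begin{myLemma}[Relative VC inequality; see Section 5.1 of~\citep{bbl}]\label{lem:vc}
Let $\mathcal A$ be a family of sets of VC dimension at most $v$, and let $\hat P$ be the empirical measure of $N$ independent draws from $P$. Put $\beta=(v\ln(2N)+\ln(2/\delta))/N$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|\hat P(A)-P(A)|\le C(\sqrt{P(A)\beta}+\beta)$.
\end{myLemma}

\begin{myLemma}\label{lem:tail}
For independent bounded $X_l\ge0$ and $u>0$,
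\[
\Pr\Big[\sum_l(X_l-\E X_l)\le-u\Big]\le\exp\Big(-\frac{u^2}{2\sum_l\E X_l^2}\Big).
\]
\end{myLemma}

\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-\gamma(X_l-\E X_l)}\le e^{\gamma^2\E X_l^2/2}$ for $\gamma\ge0$. Apply Markov's inequality and optimize $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

The proof has three steps.
\begin{enumerate}
\item[(1)] Lemma~\ref{lem:corr} shows that a linear classifier correlates with the labels.
\item[(2)] Lemmas~\ref{lem:fresh} and~\ref{lem:subset} control one fresh example and every subset of the stream, respectively.
\item[(3)] Lemma~\ref{lem:main} deduces that the state is unlikely ever to carry strong evidence for $\theta$.
\end{enumerate}
For $z=(x,y)$, put $\xi(\theta,z)=y\sin(\alpha\ip\theta x)$. Then $P_\theta(z)=(1+a\xi(\theta,z))P_0(z)$, $|\xi|\le1$, and $\xi(\theta,\cdot)$ has mean zero under $P_0$. Set
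\[
s=\sin^2\alpha=\frac{8\ln T}n,\qquad \eta=T^{-2}=e^{-ns/4},\qquad \lambda=\Big\lfloor\frac n{1200\ln T}\Big\rfloor .
\]
Our assumptions give $\lambda\ge8\ln T$ and $\cos^n\alpha\le e^{-ns/2}=T^{-4}$. Unless stated otherwise, in this appendix the examples are drawn from $P_0$, and $\theta$ is uniform and \emph{independent} of them. The symbols $\E_\theta$ and $\Pr_\theta$ refer to $\theta$ alone, while $\E$ and $\Pr$ refer to all randomness.

\subsection{Properties of the Periodic Labels}

\begin{myLemma}\label{lem:corr}
For every $\theta$, $\E_x[\sgn\ip\theta x\,\sin(\alpha\ip\theta x)]\ge1/(5\sqrt{\ln T})$.
\end{myLemma}

\begin{proof}
By symmetry, take $\theta=(1,\ldots,1)$, and let $f$ be the majority function. The polynomial $\psi(\rho)=\sum_S\hat f(S)\rho^{|S|}$ is the mean of $f$ when the coordinates are independent with mean $\rho$. It vanishes at $0$, and its derivative is $n$ times the probability that $n-1$ coordinates are tied. Hence
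\[
\psi'(\rho)=c_n(1-\rho^2)^{(n-1)/2},\qquad c_n=n2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac n{\sqrt{2n}} .
\]
This polynomial identity also holds for imaginary $\rho$. By~\eqref{eq:fourier}, the expectation in the lemma is $\cos^n\alpha\cdot\operatorname{Im}\psi(\im\tan\alpha)$, which equals
\begin{align*}
c_n\cos^n\!\alpha\int_0^{\tan\alpha}(1+u^2)^{\frac{n-1}2}du
&\ge c_n\cos^n\!\alpha\int_0^{\tan\alpha}\frac{u}{\tan\alpha}(1+u^2)^{\frac{n-1}2}du\\
&=\frac{c_n(1-\cos^{n+1}\alpha)}{(n+1)\sin\alpha}
\ge\frac n{n+1}\cdot\frac{1-T^{-4}}{4\sqrt{\ln T}}\ge\frac1{5\sqrt{\ln T}} .\qedhere
\end{align*}
\end{proof}

\begin{myLemma}\label{lem:fresh}
If $f:\{-1,1\}^n\to[0,1]$ has mean $\bar f\ge e^{-4\lambda}$, then
\[
\Pr_{z\sim P_0}\big[\,|\E_\theta f(\theta)\xi(\theta,z)|>\eta\bar f\,\big]\le e^{-n/8}.
\]
\end{myLemma}

\begin{proof}
Take $q=1/\cos^2\alpha$, so that $\sqrt{q-1}=\tan\alpha$ and $q'=1/s$. Let $Q(x)$ be the function in~\eqref{eq:fourier}. Since $f$ is real, $|\E_\theta f(\theta)\xi(\theta,z)|\le|Q(x)|$. Lemma~\ref{lem:beckner} gives
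\[
\|Q\|_{q'}\le\cos^n\!\alpha\,\|f\|_q\le e^{-ns/2}\bar f^{\,1-s}.
\]
By Markov's inequality, the probability in question is at most
\[
\Big(\frac{\|Q\|_{q'}}{\eta\bar f}\Big)^{1/s}\le\frac{e^{-n/4}}{\bar f}\le e^{-n/4+4\lambda}\le e^{-n/8}.\qedhere
\]
\end{proof}

\begin{myLemma}\label{lem:subset}
With probability at least $1-e^{-6\lambda}$ over $z_1,\ldots,z_T$, every $J\subseteq\{1,\ldots,T\}$ satisfies
\[
\E_\theta\Big(\sum_{t\in J}\xi(\theta,z_t)\Big)^{2\lambda}\le e\,(2\lambda|J|)^\lambda .
\]
\end{myLemma}

\begin{proof}
Fix a set $S$ of $k$ rounds, $1\le k\le2\lambda$, and a choice of signs in $W=\sum_{t\in S}\pm x_t$. The coordinates $W_l$ are independent sums of $k$ uniform signs. Put $X_l=\sin^2(\alpha W_l)$. Since $ks\le1/2$ and $|\sin(\alpha W_l)|\le|W_l|\sin\alpha$,
\[
\E X_l=\frac{1-(1-2s)^k}2\ge ks-k^2s^2\ge\frac{ks}2,\qquad \E X_l^2\le s^2\,\E W_l^4\le3k^2s^2 .
\]
By Lemma~\ref{lem:tail}, $\sum_lX_l\ge nks/4=2k\ln T$ except with probability $e^{-n/96}$. When this holds,
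\[
\big|\E_\theta e^{\im\alpha\ip\theta W}\big|=\prod_l|\cos(\alpha W_l)|\le e^{-\frac12\sum_lX_l}\le T^{-k}.
\]
There are at most $(2T+1)^{2\lambda}\le T^{4\lambda}\le e^{n/300}$ choices of $S$ and signs. So the bound holds for all of them, except with probability $e^{-n/150}\le e^{-6\lambda}$. Writing each sine as a difference of exponentials, we obtain on this event
\begin{equation}\label{eq:bias}
\Big|\E_\theta\prod_{t\in S}\xi(\theta,z_t)\Big|\le T^{-|S|}\qquad\text{for all }|S|\le2\lambda .
\end{equation}

Now let $u(w)=(\sum_{t\in J}w_t)^{2\lambda}$, and let $\hat u(S)$ be its Fourier coefficients on $\{-1,1\}^J$. They vanish for $|S|>2\lambda$. Since $u\ge0$, Khintchine's inequality gives $|\hat u(S)|\le\hat u(\emptyset)\le(2\lambda|J|)^\lambda$. For $w\in[-1,1]^J$, Jensen's inequality applied to independent signs with means $w_t$ gives $u(w)\le\sum_S\hat u(S)\prod_{t\in S}w_t$. Substitute $w_t=\xi(\theta,z_t)$, average over $\theta$, and use~\eqref{eq:bias} together with $\sum_ST^{-|S|}\le(1+1/T)^T\le e$.
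\end{proof}

\subsection{Backward Exploration of the Stream}

It suffices to prove parts (ii) and (iii) for each fixed seed, so let the learner be deterministic. Let $F_t(v,\theta)$ be the probability of $V_t=v$ under $P_\theta$, divided by its probability under $P_0$. Then $F_0=1$ and, for each fixed $\theta$,
\[
F_t(v,\theta)=\E\big[F_{t-1}(V_{t-1},\theta)(1+a\xi(\theta,z_t))\mid V_t=v\big].
\]
Define a truncated version by $G_0=\widetilde G_0=1$ and
\[
\widetilde G_t(v,\theta)=\E\big[G_{t-1}(V_{t-1},\theta)(1+a\xi(\theta,z_t))\mid V_t=v\big],\qquad
G_t=\widetilde G_t\,\one\{\widetilde G_t\le e^{2\lambda}\}.
\]
On unreachable states, set all these functions to zero. When arguments are omitted, $F_t$, $G_t$ and $\widetilde G_t$ are evaluated at $(V_t,\theta)$, and $\xi_t=\xi(\theta,z_t)$.

By induction, $0\le G_t\le\widetilde G_t\le F_t$. Moreover, $\E F_t=1$ and $\E\widetilde G_t=\E G_{t-1}$. If $\kappa_t=\E[\widetilde G_t-G_t]$ denotes the mass removed in round $t$, then
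\begin{equation}\label{eq:lost}
\E[F_T-G_T]=\sum_{t=1}^T\kappa_t .
\end{equation}

\begin{myLemma}\label{lem:main}
If $c_0$ is small enough, then $\kappa_\tau\le T^{-6}$ for every $\tau\le T$.
\end{myLemma}

\begin{proof}
Fix $\tau$, and set
\[
j=\max\{\lambda,\lceil M/n\rceil\},\qquad p=\frac1{64e^7},\qquad b=\frac ap .
\]
We have $\lambda/j\ge c\min\{1,n^2/(M\ln T)\}$. So for small enough $c_0$,
\begin{equation}\label{eq:b}
2jb^2/\lambda\le e^{-6},\quad\text{and in particular }b\le1 .
\end{equation}

\emph{Step 1: records and hits.} A \emph{record} $A$ consists of a state $v$ and a list of at most $j$ pairs $(t,\zeta)$. Here $\zeta$ is an example, and the times $t\le\tau$ decrease strictly along the list. There are at most $2^M(1+T2^{n+1})^j\le e^{3nj}$ records.

Each record has a test function $\varphi_A$ with values in $[0,e^\lambda]$. For the empty list,
\[
\varphi_A(\theta)=\one\{\widetilde G_\tau(v,\theta)>e^{2\lambda}\}.
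\]
Appending $(t,\zeta)$ multiplies the test function by $1+b\xi(\theta,\zeta)$, and then resets every value above $e^\lambda$ to zero. A record with $j$ pairs is \emph{full}, and its test function is reset to zero everywhere.

Call round $t$ a \emph{hit} for $A$ if
\[
\E_\theta[G_{t-1}\varphi_A\,\xi_t]>\eta\,\E_\theta[G_{t-1}\varphi_A]+e^{-\lambda}.
\]
This event depends only on $A$, $V_{t-1}$ and $z_t$. For every fixed record $A$,
\begin{equation}\label{eq:hit}
\Pr[\,t\text{ is a hit for }A\mid z_1,\ldots,z_{t-1}]\le e^{-n/8}.
\end{equation}
Indeed, a hit is impossible if $\E_\theta[G_{t-1}\varphi_A]\le e^{-\lambda}$. Otherwise, Lemma~\ref{lem:fresh} applies to $f=e^{-3\lambda}G_{t-1}\varphi_A$. Note that a full record has no hits.

\emph{Step 2: the exploration.} Let $\sigma_1,\ldots,\sigma_\tau$ be Bernoulli($p$) coins, independent of each other and of everything else. Start from $A_\tau=(V_\tau,\text{empty list})$. For $t=\tau,\ldots,1$, if $t$ is a hit for $A_t$ and $\sigma_t=1$, obtain $A_{t-1}$ by appending $(t,z_t)$ to $A_t$. Otherwise put $A_{t-1}=A_t$.

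Thus $A_t$ is a function of $V_t$ and of $(z_i,\sigma_i)_{i>t}$. It does not depend on $\theta$. Say that $\theta$ is \emph{discarded} at $t$ if a pair is appended at $t$ and $\varphi_{A_{t-1}}(\theta)\ne(1+b\xi_t)\varphi_{A_t}(\theta)$. This happens at most once for each $\theta$, since the test function is zero at $\theta$ afterwards.

\emph{Step 3: the record rarely fills.} For a fixed record $A$, let $A_{>t}$ retain its state and its pairs with time greater than $t$. By~\eqref{eq:hit} and successive conditioning, the probability that $t$ is a hit for $A_{>t}$ in at least $64j$ rounds is at most
\[
\big(Te^{-n/8}\big)^{64j}\le e^{-4nj}.
\]
By a union bound, except with probability $e^{-nj}\le e^{-6\lambda}$, this happens for no record. Since $A_t=(A_0)_{>t}$, the exploration then meets fewer than $64j$ hits.

Given the examples, whether $t$ is a hit for $A_t$ depends only on the coins $\sigma_i$ with $i>t$. Hence the coins inspected at successive hits are independent Bernoulli($p$) variables. The probability that at least $j$ of the first $64j$ inspected coins equal one is at most
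\[
\binom{64j}jp^j\le(64ep)^j=e^{-6j}\le e^{-6\lambda}.
\]
So $A_0$ is full with probability at most $2e^{-6\lambda}$.

\emph{Step 4: discards are rare.} Fix examples satisfying the conclusion of Lemma~\ref{lem:subset}, and fix the coins. This fixes all the records, while $\theta$ remains uniform. Suppose that $A_0$ is not full and that $\theta$ is discarded at $t$. Let $J$ be the set of times in $A_{t-1}$. Then $\prod_{i\in J}(1+b\xi_i)>e^\lambda$, and so $\sum_{i\in J}\xi_i>\lambda/b$. By Lemma~\ref{lem:subset} and~\eqref{eq:b},
\[
\Pr\nolimits_\theta\Big[\sum_{i\in J}\xi_i>\lambda/b\Big]\le e\Big(\frac{2jb^2}\lambda\Big)^\lambda\le e\cdot e^{-6\lambda}.
\]
Summing over $t$, and adding the failure probabilities of Step 3 and Lemma~\ref{lem:subset}, we get
\begin{equation}\label{eq:discard}
\sum_{t=1}^\tau\Pr[\theta\text{ is discarded at }t]\le(eT+3)e^{-6\lambda}\le3Te^{-6\lambda}.
\end{equation}

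\emph{Step 5: moving back one round.} Put $\Phi_t=\E[\widetilde G_t\,\varphi_{A_t}]$, so that $\Phi_\tau=\kappa_\tau$. Given $V_t$, the pair $(V_{t-1},z_t)$ is independent of $A_t$. Also, $\sigma_t$ is independent of $(\theta,V_{t-1},z_t,A_t)$, and $a=pb$. Therefore
\[
\Phi_t=\E[G_{t-1}(1+a\xi_t)\varphi_{A_t}]=\E[G_{t-1}(1+b\sigma_t\xi_t)\varphi_{A_t}].
\]
We bound the average over $\theta$ in the last expression, with the examples and coins fixed. If nothing is appended at $t$, then $\sigma_t=0$ or $t$ is not a hit, and the average is at most
\[
(1+\eta)\,\E_\theta[G_{t-1}\varphi_{A_{t-1}}]+e^{-\lambda}.
\]
If a pair is appended, the integrand equals $G_{t-1}\varphi_{A_{t-1}}$ unless $\theta$ is discarded, and it never exceeds $2e^{3\lambda}$. Using $G_{t-1}\le\widetilde G_{t-1}$, we conclude that
\begin{equation}\label{eq:step}
\Phi_t\le(1+\eta)\Phi_{t-1}+e^{-\lambda}+2e^{3\lambda}\Pr[\theta\text{ is discarded at }t].
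\end{equation}

Finally, $\varphi_{A_0}\le e^\lambda\varphi_{A_\tau}$. Markov's inequality gives $\E\varphi_{A_\tau}=\Pr[\widetilde G_\tau>e^{2\lambda}]\le e^{-2\lambda}$, so $\Phi_0\le e^{-\lambda}$. Iterate~\eqref{eq:step}, using~\eqref{eq:discard}, $(1+\eta)^T\le2$ and $e^{-\lambda}\le T^{-8}$. This yields
\[
\kappa_\tau\le2\big((T+1)e^{-\lambda}+6Te^{-3\lambda}\big)\le T^{-6}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

\begin{proof}
Under $P_\theta$, a classifier $h$ has risk
\begin{equation}\label{eq:risk}
\frac12-\frac a2\,\E_{z\sim P_0}[\,y\,h(x)\,\xi(\theta,z)].
\end{equation}
Part (i) thus follows from Lemma~\ref{lem:corr}.

Write $\bar G_t=\E_\theta G_t$, which is a function of $V_t$ with mean at most one. Let $z\sim P_0$ be a fresh example. If $\bar G_t\ge e^{-2\lambda}$, apply Lemma~\ref{lem:fresh} to $f=e^{-2\lambda}G_t$. In every case, $|\E_\theta G_t\,\xi(\theta,z)|\le\bar G_t$. Hence
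\begin{equation}\label{eq:next}
\E\,\big|\E_\theta G_t\,\xi(\theta,z)\big|\le(\eta+e^{-n/8})\,\E\bar G_t+e^{-2\lambda}\le\tfrac32T^{-2}.
\end{equation}

By~\eqref{eq:risk}, the expected risk of the learner is $\frac12-\frac a2\E[F_T\,y\,\hat h(x)\,\xi(\theta,z)]$. By~\eqref{eq:lost} and Lemma~\ref{lem:main}, replacing $F_T$ by $G_T$ changes the last expectation by at most $T^{-5}$. Since $y\hat h(x)$ does not depend on $\theta$, the resulting expectation is bounded by~\eqref{eq:next}. The total is at most $2T^{-2}$, which proves (ii).

For (iii), the definition of $G_t$ gives
\[
\bar G_t=\E\big[\bar G_{t-1}+a\,\E_\theta[G_{t-1}\xi_t]\;\big|\;V_t\big]-\E_\theta[\widetilde G_t-G_t].
\]
By~\eqref{eq:next}, $\E|\bar G_t-1|\le\E|\bar G_{t-1}-1|+\frac32T^{-2}+\kappa_t$. Summing over $t$ and using~\eqref{eq:lost}, the total variation distance is
\[
\tfrac12\,\E\,|\E_\theta F_T-1|\le\tfrac12\Big(\frac3{2T}+2T^{-5}\Big)\le\frac1T .\qedhere
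\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Write $\D=\D_{T+1}$, and let $h^*\in\cH$ minimize the risk, so that $R(h^*)\le\nu$. For an epoch with rule $\pi$, put $\mu(A)=\E_{z\sim\D}[\pi(z)\one_A(z)]$. Note that $2^{-L}\le\eps\le r$.

\emph{Concentration.} Condition on the past at the start of an epoch of length $N$, where $N_1\le N\le T$. This fixes $\pi$, and also $g$ if it has been defined. Implement the selection by drawing $u$ uniformly from $[0,1]$ and storing $z$ when $u<\pi(z)$. Let $A$ range over $\cZ$ and the sets $\Err(h)$, $\Fix(h)$ and $\Brk(h)$ with $h\in\cH$. The sets $\{(z,u):z\in A,\ u<\pi(z)\}$ form at most four families, each of VC dimension at most $d+1$.

Each distribution in the epoch is within $T_0\Delta\le\eps$ of $\D$. Couple the examples independently to draws from $\D$. Since $\eps N\ge\ln T$, the Chernoff bound shows that at most $C\eps N$ pairs differ, except with probability $T^{-3}$. Apply Lemma~\ref{lem:vc} to the coupled sample. With probability at least $1-T^{-2}$, all the sets $A$ above satisfy
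\begin{equation}\label{eq:fine}
|\hat\mu(A)-\mu(A)|\le C\Big(\sqrt{\mu(A)\,d\ln T/N}+\eps\Big).
\end{equation}
Since $d\ln T/N\le\eps$, it follows that for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:coarse}
\hat\mu(A)\le2\mu(A)+C_0\eps,\qquad \mu(A)\le2\hat\mu(A)+C_0\eps .
\end{equation}
There are at most $T$ epochs. So these bounds hold in all of them, except with probability $1/T\le\eps$. We work on this event.

\emph{First stage.} By~\eqref{eq:coarse}, each appended model $h$ satisfies
\begin{equation}\label{eq:erm}
\mu(\Err(h))\le2\hat\mu(\Err(h^*))+C_0\eps\le4\nu+3C_0\eps\le4C_0r .
\end{equation}
Let $\Psi(z)=\sum_{0\le i<k(z)}\min\{1,2^{i-L}\}$. Appending $h$ increases $\E_\D\Psi$ by exactly $\mu(\Err(h))$. Thus $\E_\D\Psi\le16C_0Lr$ throughout the stage. Since $\pi\le2^{-L}+\Psi$, each epoch has $\mu(\cZ)\le CLr$. If the vote $g$ misclassifies $z$, then $k(z)\ge2L$, and so $\Psi(z)\ge L$. Hence $R(g)\le16C_0r$.

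\emph{Second stage.} With the count $k(x)$ of this stage, let
\[
\Psi'(x,y)=\begin{cases}2^{\min\{k(x),L\}-L-3}&\text{if }g(x)=y,\\ \max\{L-k(x),0\}&\text{if }g(x)\ne y.\end{cases}
\]
Initially, $\E_\D\Psi'\le2^{-L}+L\,R(g)\le CLr$. Appending $h$ decreases $\E_\D\Psi'$ by exactly $\mu(\Fix(h))-\mu(\Brk(h))$. By~\eqref{eq:coarse} and the acceptance rule, this is at least
\[
\tfrac12\big(\hat\mu(\Fix(h))-4\hat\mu(\Brk(h))\big)-\tfrac32C_0\eps\ge\eps .
\]
So the stage has at most $CLr/\eps$ epochs. Since $\pi\le\Psi'$, each has $\mu(\cZ)\le CLr$. Moreover,
\[
\D(x\in U)\le8\,\E_\D\Psi'+R(g)\le CLr .
\]
In the last epoch of the stage, $h^*$ fails the acceptance rule. By~\eqref{eq:coarse},
\[
\mu(\Fix(h^*))\le8\hat\mu(\Brk(h^*))+11C_0\eps\le16\mu(\Brk(h^*))+19C_0\eps .
\]
Outside $U$, we have $\pi=1$ on $\Fix(h^*)$ and $\pi\le1/16$ on $\Brk(h^*)$. On $U$, we have $\pi=0$. Therefore
\begin{equation}\label{eq:outside}
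\D\big(g(x)\ne y,\ x\notin U\big)\le\D\big(h^*(x)\ne y,\ x\notin U\big)+19C_0\eps .
\end{equation}

\emph{Third stage.} Here $\mu$ is the restriction of $\D$ to $\{x\in U\}$. The argument for~\eqref{eq:erm} shows that $\mu(\Err(h))$ and $\mu(\Err(h^*))$ are both at most $4C_0r$. Then~\eqref{eq:fine} with $N=N_2$ gives $\mu(\Err(h))\le\mu(\Err(h^*))+C\eps$. Adding~\eqref{eq:outside}, the output has excess risk at most $C\eps$.

\emph{Resources.} The algorithm reads at most $(4L+CLr/\eps)N_1+N_2\le T_0$ examples. Every epoch has $\mu(\cZ)\le CLr$. By~\eqref{eq:coarse}, it therefore stores at most
\[
CLrN_2\le Cd(r/\eps)^2\ln^2T
\]
examples of $d+1$ bits each. The pools hold at most $CLr/\eps$ models of $O(d^2)$ bits each, and the counters take $O(\ln T)$ bits. So neither budget is exceeded on our event. Its complement adds at most $\eps$ to the expected excess risk.
\end{proof}

\end{document}
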